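\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Transient Delay Bound\\ for Multi-Hop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Wireless Transient Bound (WTB) of Champati, Al-Zubaidy and Gross. It bounds the probability that a message misses its deadline on a slotted $N$-hop route, given the arrival sequence and the initial backlogs, when the link capacities are i.i.d.\ with an arbitrary distribution. The original proof unfolds $N$ convolutions into nested sums of probabilities, which are then estimated and counted. We prove the same bound, under the same assumptions, by looking at a single link during a single slot. A normalized exponential moment of the unfinished work satisfies $g_n(k)\le g_n(k-1)+g_{n-1}(k)$, and WTB satisfies this relation with equality by Pascal's rule. The proof needs no result from network calculus, no nested sums and no enumeration of sample paths. It also gives the accompanying backlog bound, and a variant of WTB that is never larger than the original.
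\end{abstract}

\begin{IEEEkeywords}
Transient analysis; delay violation probability; tandem queues; Lindley recursion; stochastic network calculus
\end{IEEEkeywords}

\section{Introduction}

Control and automation systems send short messages that are useful only if they arrive within a few time slots. Whether such a message survives a wireless route depends on the data already waiting at the relays and on the fading in the next few slots. A steady-state delay distribution averages over the former, so a guarantee for one particular message calls for a \emph{transient} analysis that starts from the observed queue lengths.

Champati, Al-Zubaidy and Gross~\cite{CAG18} gave such an analysis. Their main result, the Wireless Transient Bound (WTB)~\cite[Theorem~4]{CAG18}, is an explicit bound on the delay violation probability in which every initial backlog appears individually. Their derivation builds on stochastic network calculus with moment generating functions~\cite{Chang,Fidler} and on its $(\min,\times)$ form for fading channels~\cite{ALB}. Zoppi \emph{et al.}~\cite{Zoppi} later derived a two-hop variant for scheduling, again by expanding the convolutions and applying the union and Chernoff bounds. Within the same calculus, the nested sums that describe a route have been organized by a recursion over links~\cite{Petreska} and by generating functions~\cite{BNS}. The work~\cite{CAG18} also has a journal sequel~\cite{CAG20}, which we were unable to consult; all numbering and comparisons below refer to~\cite{CAG18}.

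An older tradition works directly with the one-step dynamics of a queue. It starts with Lindley's recursion~\cite{Lindley}, from which Kingman~\cite{Kingman} obtained exponential tail bounds by induction. Ciucu and Mehri~\cite{CM} extended this approach to stationary waiting times in tandem queues, using multivariate integral inequalities. Fan \emph{et al.}~\cite{Fan} use one-step iteration to tighten stationary bounds for a single queue. Our proof belongs to this tradition. Its other ingredient, bounding the exponential of a maximum by a sum of exponentials, is standard~\cite{Chang,Fidler,ALB}.

The contribution of this article is a proof of WTB, in the full generality of~\cite{CAG18}, that combines these two ideas. We track the work that each link still has to do for the message. This quantity obeys a two-term recursion in which the initial backlogs appear only as initial values. Taking exponential moments turns the recursion into Pascal's rule, with an inequality in place of the equality, and WTB follows by induction. In the same model, the argument also yields the backlog bound of~\cite{CAG18} and a refinement of WTB.

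Section~\ref{sec:model} sets up the model and Section~\ref{sec:method} rewrites it as a recursion. Section~\ref{sec:analysis} contains the proof and its consequences, Section~\ref{sec:comparison} compares the resulting bounds, and Section~\ref{sec:conclusions} concludes. The complete proof of WTB consists of Sections~\ref{sec:equivalent} and~\ref{sec:wtb}.

\section{Network Model}\label{sec:model}

We use the model of~\cite{CAG18}, with the time origin placed at the start of the message.

\subsection{Queuing Model}

Fluid traffic crosses links $1,\dots,N$ in this order, and time is divided into slots $i=0,1,\dots$. An amount $a_i\ge0$ enters the route in slot $i$, and $A(k)=\sum_{i=0}^{k-1}a_i$. Link $n$ starts with a backlog $x_n\ge0$, and we write $X_n=x_1+\dots+x_n$ and $X_0=0$. The numbers $a_i$ and $x_n$ are deterministic and otherwise arbitrary. No stability condition is imposed.

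The capacity of link $n$ in slot $i$ is a random variable $c_{n,i}\in[0,\infty)$. The capacities are i.i.d.\ over links and slots. We put
\[
S_n(u,k)=\sum_{i=u}^{k-1}c_{n,i},\qquad V(s)=\E\big[e^{-sc_{1,0}}\big]\in(0,1]\quad(s>0).
\]

Let $D_n(k)$ be the cumulative output of link $n$ at time $k$, and let $D_0=A$. The cumulative input of link $n$, including its initial backlog, is
\[
A_n(0)=0,\qquad A_n(k)=D_{n-1}(k)+x_n\quad(k\ge1).
\]
As in the equations of~\cite{CAG18}, this allows data to cross several links within one slot. A \emph{work-conserving} link sends as much as its capacity and its input permit:
\begin{equation}\label{eq:wc}
D_n(0)=0,\qquad D_n(k)=\min\{D_n(k-1)+c_{n,k-1},\,A_n(k)\}\quad(k\ge1).
\end{equation}
The proof in~\cite{CAG18} uses only the weaker \emph{dynamic server} property
\begin{equation}\label{eq:dyn}
D_n(k)\ge\min_{0\le u\le k}\{A_n(u)+S_n(u,k)\}\quad(k\ge0).
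\end{equation}
Our upper bounds hold under either description.

\subsection{Problem Statement}

The total backlog and the virtual delay at time $t$ are
\[
B(t)=A(t)+X_N-D_N(t),\qquad W(t)=\inf\{w\ge0: A(t)+X_N\le D_N(t+w)\}.
\]
We fix integers $t,w\ge0$ with $\tau=t+w\ge1$, and seek an upper bound on $\P\{W(t)>w\}$.

\section{Methodology and Existing Results}\label{sec:method}

\subsection{Equivalent Model}\label{sec:equivalent}

We first note that work-conserving links are the worst case among dynamic servers.

\begin{lemma}\label{lem:worst}
Let $D_n$ satisfy~\eqref{eq:wc}, and let $\tilde D_n$ satisfy~\eqref{eq:dyn} with the same arrivals, initial backlogs and capacities. Then $D_n\le\tilde D_n$ for all $n$.
\end{lemma}
\begin{proof}
We have $D_0=\tilde D_0=A$. If $D_{n-1}\le\tilde D_{n-1}$, then the inputs satisfy $A_n\le\tilde A_n$, and~\eqref{eq:wc} gives
\[
D_n(k)\le D_n(u)+S_n(u,k)\le\tilde A_n(u)+S_n(u,k)\qquad(0\le u\le k).
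\]
Minimizing over $u$ gives $D_n(k)\le\tilde D_n(k)$.
\end{proof}

Increasing $D_N$ cannot increase the delay or the backlog, so we assume~\eqref{eq:wc} from now on. Link $n$ has to carry $A(t)+X_n$ units of data in order to clear the arrivals up to time $t$. Its \emph{residual work} at time $k$ is
\[
R_n(k)=A(t)+X_n-D_n(k),\qquad n=0,\dots,N,
\]
which may be negative. Subtracting~\eqref{eq:wc} from $A(t)+X_n$ gives
\begin{equation}\label{eq:lindley}
R_n(k)=\max\{R_n(k-1)-c_{n,k-1},\,R_{n-1}(k)\}\qquad(n,k\ge1),
\end{equation}
with the deterministic boundary values $R_n(0)=A(t)+X_n$ and $R_0(k)=A(t)-A(k)$. By the definition of the delay, $W(t)>w$ implies $R_N(\tau)>0$.

\subsection{Existing Bounds}

The function that defines WTB, written in the bit domain, is
\begin{equation}\label{eq:Phi}
\Phi(s)=V^\tau(s)\Bigg[\binom{N+\tau-2}{\tau-1}\sum_{u=1}^{t-1}e^{s(A(t)-A(u))}V^{-u}(s)+\sum_{i=0}^{N-1}\binom{i+\tau-1}{\tau-1}e^{s(A(t)+X_{N-i})}\Bigg].
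\end{equation}
In~\cite[Appendix~A]{CAG18} it is reached by substituting~\eqref{eq:dyn} into itself from link $N$ down to link $1$, with a union bound at every level. This produces $N+1$ families of events, indexed by sums nested up to $N$ deep. Each event is estimated by the moment bound, and the index tuples of each family are then counted.

The same paper adapts the results of~\cite{ALB} to obtain a benchmark, called the State-Of-The-Art Transient (SOTAT) bound. With $x_{\max}=\max_n x_n$, it is the infimum over $s>0$ of
\begin{equation}\label{eq:K}
K(s)=e^{sNx_{\max}}\sum_{u=0}^{t}\binom{N-1+\tau-u}{N-1}e^{s(A(t)-A(u))}V^{\tau-u}(s).
\end{equation}
Neither derivation is used below.

\section{Transient Analysis}\label{sec:analysis}

\subsection{Wireless Transient Bound (WTB)}\label{sec:wtb}

The following is the main theorem of~\cite{CAG18}. We prove it for one slot, then for one hop, and then for $N$ hops.

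\begin{theorem}\label{thm:wtb}
In the model of Section~\ref{sec:model}, $\P\{W(t)>w\}\le\inf_{s>0}\Phi(s)$.
\end{theorem}

\begin{proof}
Fix $s>0$, write $V=V(s)$, and define
\[
f(r)=e^{sr}\ind\{r>0\},\qquad g_n(k)=V^{-k}\,\E f(R_n(k)).
\]
Let $b_n=e^{s(A(t)+X_n)}$ and $h_k=e^{s(A(t)-A(k))}V^{-k}\ind\{k<t\}$. The boundary values of $R$ give $g_n(0)\le b_n$ and $g_0(k)\le h_k$, because $R_0(k)\le0$ for $k\ge t$.

\emph{One slot.} We have $f(\max\{r,r'\})\le f(r)+f(r')$, and $f(r-c)\le e^{-sc}f(r)$ for $c\ge0$. Hence~\eqref{eq:lindley} implies
\begin{equation}\label{eq:pathwise}
f(R_n(k))\le e^{-sc_{n,k-1}}f(R_n(k-1))+f(R_{n-1}(k)).
\end{equation}
The variable $R_n(k-1)$ is determined by the slots before slot $k-1$, so it is independent of $c_{n,k-1}$. Taking expectations and dividing by $V^k$, we get
\begin{equation}\label{eq:pascal}
g_n(k)\le g_n(k-1)+g_{n-1}(k)\qquad(n,k\ge1).
\end{equation}

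\emph{One hop.} For $n=1$, inequality~\eqref{eq:pascal} telescopes to
\begin{equation}\label{eq:onehop}
g_1(k)\le b_1+\sum_{u=1}^{k}h_u\le b_1+\sum_{u=1}^{t-1}h_u=:\beta_1 .
\end{equation}

\emph{$N$ hops.} Put $\beta_n=b_n$ for $n\ge2$, and
\[
G_n(k)=\sum_{i=0}^{n-1}\binom{i+k-1}{i}\beta_{n-i}\qquad(n\ge1,\ k\ge0),
\]
where $\binom{-1}{0}=1$ and $\binom{i-1}{i}=0$ for $i\ge1$. Then $G_1(k)=\beta_1\ge g_1(k)$ and $G_n(0)=\beta_n\ge g_n(0)$. For $n\ge2$ and $k\ge1$, Pascal's rule gives
\[
G_n(k)-G_n(k-1)=\sum_{i=1}^{n-1}\binom{i+k-2}{i-1}\beta_{n-i}=G_{n-1}(k).
\]
By~\eqref{eq:pascal} and induction on $n+k$, it follows that $g_n(k)\le G_n(k)$ for all $n\ge1$ and $k\ge0$. Since $\ind\{r>0\}\le f(r)$,
\[
\P\{W(t)>w\}\le\E f(R_N(\tau))\le V^\tau G_N(\tau)=\Phi(s).
\]
The last equality is~\eqref{eq:Phi}: the terms $b_{N-i}$ form its second sum, and the remainder of $\beta_1$, which has weight $\binom{N+\tau-2}{N-1}$, forms its first.
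\end{proof}

The case $N=1$ is the single-hop bound~\cite[Theorem~3]{CAG18}. The backlog bound~\cite[Corollary~3]{CAG18} is also contained in the proof.

\begin{corollary}\label{cor:backlog}
In the model of Section~\ref{sec:model}, let $t\ge1$ and $y\ge0$, and take $\Phi$ with $\tau=t$. Then $\P\{B(t)>y\}\le\inf_{s>0}e^{-sy}\Phi(s)$.
\end{corollary}
\begin{proof}
We have $B(t)=R_N(t)$ and $\ind\{r>y\}\le e^{-sy}f(r)$, and we have shown that $\E f(R_N(t))\le\Phi(s)$.
\end{proof}

\subsection{A Refined Bound}

The second inequality in~\eqref{eq:onehop} treats all arrival terms as if they were present from the start. Omitting it replaces the common weight of these terms by the weights of~\cite{ALB} that appear in~\eqref{eq:K}. We include this variant because it comes from the same induction, and we claim no priority for the formula.

\begin{theorem}\label{thm:refined}
In the model of Section~\ref{sec:model}, $\P\{W(t)>w\}\le\inf_{s>0}\Psi(s)$, where
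\[
\Psi(s)=\sum_{u=1}^{t-1}\binom{N-1+\tau-u}{N-1}e^{s(A(t)-A(u))}V^{\tau-u}(s)+V^\tau(s)\sum_{i=0}^{N-1}\binom{i+\tau-1}{i}e^{s(A(t)+X_{N-i})}.
\]
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{thm:wtb}, replace $G$ by
\[
G'_n(k)=\sum_{u=1}^{k}\binom{n-1+k-u}{n-1}h_u+\sum_{i=0}^{n-1}\binom{i+k-1}{i}b_{n-i}.
\]
Then $G'_n(0)=b_n$, and $G'_1(k)\ge g_1(k)$ by the first inequality in~\eqref{eq:onehop}. For $n\ge2$ and $k\ge1$, Pascal's rule applied to each sum gives $G'_n(k)=G'_n(k-1)+G'_{n-1}(k)$. Hence $g_N(\tau)\le G'_N(\tau)=V^{-\tau}\Psi(s)$.
\end{proof}

\subsection{Complexity Analysis}

Like $\Phi$, the function $\Psi$ has $O(t+N)$ terms. Each term of either function is a positive multiple of $\E[e^{sZ}]$, where $Z$ is $A(t)-A(u)-S_1(u,\tau)$ or $A(t)+X_n-S_1(0,\tau)$. Both functions are therefore convex in $s$.

If the capacities are not i.i.d., the closed form can be replaced by the recursion itself. Fix $s>0$, and suppose that constants $V_{n,i}$ satisfy
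\[
\E\big[e^{-sc_{n,i}}\,\big|\,\text{all capacities in slots }0,\dots,i-1\big]\le V_{n,i}.
\]
Define $M_n(0)=b_n$, $M_0(k)=e^{s(A(t)-A(k))}\ind\{k<t\}$ and
\[
M_n(k)=V_{n,k-1}M_n(k-1)+M_{n-1}(k)\qquad(n,k\ge1).
\]
Taking conditional expectations in~\eqref{eq:pathwise} shows by induction that $\E f(R_n(k))\le M_n(k)$. Thus $\P\{W(t)>w\}\le M_N(\tau)$, and this bound takes $O(N\tau)$ operations to compute from the boundary values and the $V_{n,i}$.

\section{Comparison of Upper Bounds}\label{sec:comparison}

For every $s>0$ we have
\[
\Psi(s)\le\min\{\Phi(s),K(s)\}.
\]
Indeed, $\binom{N-1+\tau-u}{N-1}\le\binom{N+\tau-2}{N-1}$ for $u\ge1$, which gives $\Psi\le\Phi$. This inequality is strict when $N\ge2$ and $t\ge3$. Next, $X_{N-i}\le Nx_{\max}$ and $\sum_{i=0}^{N-1}\binom{i+\tau-1}{i}=\binom{N-1+\tau}{N-1}$, so the second sum of $\Psi$ is at most the $u=0$ term of $K$. The first sum of $\Psi$ is dominated term by term by the rest of $K$.

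As an example, take $N=3$ and $t=w=5$. WTB gives the weight $55$ to each of the arrival terms $u=1,\dots,4$, whereas $\Psi$ gives them the weights $55$, $45$, $36$ and $28$. The backlog terms are the same in both bounds, so the gain is small when those terms dominate.

\section{Conclusions}\label{sec:conclusions}

We have proved the Wireless Transient Bound, for arbitrary given arrivals and initial backlogs and i.i.d.\ link capacities, from the dynamics of one link in one slot. The residual work obeys a recursion with two terms, and its normalized exponential moment obeys Pascal's rule as an inequality. This accounts for the binomial coefficients in the bound without any unfolding of convolutions. The backlog bound and the refined delay bound follow from the same inequality.

\end{document}
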